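\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\tz}{\tilde z}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}

\begin{document}

\title{Last-iterate complexity of inexact ADMM and hybrid proximal extragradient methods on tame problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
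The hybrid proximal extragradient (HPE) framework, and with it the generalized alternating direction method of multipliers (G-ADMM), has ergodic rate $\cO(1/k)$ but pointwise rate only $\cO(1/\sqrt k)$. We show that this order is reversed on every problem definable in an o-minimal structure, for instance on every semidefinite program with a primal-dual solution. Under conditions on the stepsizes and on the memory term, neither of which can be dropped, every sequence generated by the framework has finite length and its last-iterate residual is $o(1/k)$. The relative errors may have any size below one and may be chosen adversarially. The result applies to a G-ADMM with an arbitrary inexact inner solver, and to the methods of Korpelevich, Tseng and Popov. For the Newton proximal extragradient method and its versions of order $p$, it improves the pointwise rate on these problems from $\cO(k^{-p/2})$ to $o(k^{-p})$. The proof uses neither a descent function nor a nonexpansive iteration map. It combines ergodic estimates on many time scales with a rigidity property of $\eps$-enlargements.
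\end{abstract}

\section{Introduction}\label{sec:int}

Let $f$ and $g$ be proper closed convex functions on Euclidean spaces, and consider the problem
\begin{equation}\label{optl}
\min\{f(x)+g(y): Ax+By=b\}
\end{equation}
together with its Lagrangian system
\begin{equation}\label{FAB}
0\in T(x,y,\gamma):=\big(\partial f(x)-A^*\gamma,\ \ \partial g(y)-B^*\gamma,\ \ Ax+By-b\big).
\end{equation}
The generalized alternating direction method of multipliers (G-ADMM) of Eckstein and Bertsekas \cite{EB} solves \eqref{FAB} by treating $f$ and $g$ in turn, with a relaxation factor $\alpha$. Adona, Gon\c calves and Melo \cite{AGM} embedded its proximal version in a hybrid proximal extragradient (HPE) framework, that is, in a proximal point scheme with relative errors \cite{SS,MS10}. For $\alpha\in(0,2)$ they deduced that some iterate has residual at most $\epsilon$ within $\cO(1/\epsilon^2)$ iterations. The average of the iterates needs only $\cO(1/\epsilon)$ iterations, but it solves \eqref{FAB} in the weaker sense of $\eps$-subdifferentials. The same gap between pointwise and ergodic bounds runs through the complexity theory of HPE methods.

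The pointwise bound cannot be improved uniformly over all problems. However, the standard examples showing this are infinite-dimensional \cite{DY} or change with the number of iterations \cite{GY,GPDO}. We ask whether the gap can occur on a fixed problem of the kind met in applications. We show that it cannot if $T$ is \emph{tame}, meaning definable in an o-minimal structure. This class contains the optimality systems of linear, second-order cone, semidefinite and exponential cone programs, and of convex models built from norms, powers, exponentials and logarithms. We assume that a solution exists, but not that it is unique, nondegenerate or strictly complementary.

Our results hold for the inexact framework itself, with variable stepsizes, enlargements and a possibly singular metric. Under the assumptions of Subsection~\ref{sec:hpe}, they are as follows.
\begin{itemize}
\item Every HPE sequence has finite length. Its residual at the last iterate is $o(1/k)$ for first-order stepsizes, and $o(k^{-p})$ for the large stepsizes of methods of order $p$ (Theorem~\ref{th:main}).
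\item The errors can increase the length of a step, but over $k$ iterations only by a factor $\cO(\log^\delta k)$, for every $\delta>0$ (Theorem~\ref{th:mono}).
\item Under a H\"older error bound, the exponent of convergence of the iterates is twice the one given by the usual Fej\'er argument, and this is optimal (Theorem~\ref{th:holder}).
\end{itemize}
In particular, the G-ADMM has pointwise complexity $o(1/\epsilon)$ even when its first subproblem is solved only up to a fixed relative error. The constants depend on the problem, as the lower bounds just quoted show they must, and we do not estimate them.

Only the problem is assumed to be tame. The errors and stepsizes need not follow any rule, so there is no iteration map, the residuals need not decrease, and two runs need not stay close. Our approach is to apply the ergodic analysis of the framework on all time scales at once. If the iterates travel a long way inside a small region, we find three points in the graph of an enlargement of $T$ on which $T$ acts almost like a rotation. Monotonicity prevents the period of such a rotation from varying quickly along a path, while slow convergence requires rotations with ever longer periods. Tameness provides a path joining them, which gives a contradiction.

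Convergence rates of the G-ADMM were obtained in \cite{FHLY,AGM}, and an inexact version was analyzed in \cite{AGM20}. For the extragradient and optimistic gradient methods, the worst-case rate of the last iterate is $\Theta(1/\sqrt k)$ \cite{GPDO,COZ}. For large-step HPE methods of order $p$, the standard rates are $\cO(k^{-p/2})$ for the best iterate and $\cO(k^{-(p+1)/2})$ for the average \cite{MS10,MS12,LJ}. Pointwise complexity $\cO(1/\epsilon)$, possibly with a logarithmic factor, can be reached by changing the method, through regularization \cite{AMS,GMM17} or acceleration \cite{Kim}. Here the methods are left unchanged. Finite length theorems for tame problems go back to \L ojasiewicz and Kurdyka \cite{Kur} and allow relative errors \cite{ABS}, but they rely on a descent function, which a monotone inclusion does not provide. For averaged iterations with a H\"older error bound of exponent $q$, Borwein, Li and Tam \cite{BLT} proved that the iterates converge at the rate $\cO(k^{-q/(2(1-q))})$. The rate $\cO(k^{-q/(1-q)})$ is obtained in \cite{JSY} for the exact proximal point method under a growth condition, which is stronger than an error bound and excludes pure rotations.

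\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:prel} collects background material and states the framework and our three main theorems. Section~\ref{sec:admm} applies them to an inexact G-ADMM. Section~\ref{sec:other} treats extragradient and higher-order methods and shows why the assumptions are needed. The main theorems are proved in Appendix~\ref{sec:app}.

\section{Preliminary results}\label{sec:prel}

We first recall what we need about monotone operators and o-minimal structures. We then describe the framework and state its convergence properties.

\subsection{Notation and basic definitions}

Let $\Z$ be a Euclidean space and let $T:\Z\tos\Z$ be maximal monotone. For $\eps\ge0$, we write $u\in T^{[\eps]}(c)$ if $\inner{u-v}{c-y}\ge-\eps$ whenever $v\in T(y)$. Thus $T^{[0]}=T$. The following is the transportation formula of \cite{BSS}.

\begin{theorem}\label{th:trans}
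Let $u_i\in T^{[\eps_i]}(c_i)$ for finitely many $i$, and let $(c,u)=\sum_i\tau_i(c_i,u_i)$ be a convex combination. Then $\eps:=\sum_i\tau_i(\eps_i+\inner{u_i}{c_i-c})$ is nonnegative and $u\in T^{[\eps]}(c)$.
\end{theorem}

For two points with equal weights, it gives
\begin{equation}\label{pair}
\inner{u-u'}{c-c'}\ge-2(\eps+\eps')\qquad\text{if } u\in T^{[\eps]}(c),\ u'\in T^{[\eps']}(c').
\end{equation}
For $h>0$, let $J_h:=(I+hT)^{-1}$ and $T_h:=(I-J_h)/h$. Then $T_hz\in T(J_hz)$, and both $J_h$ and $hT_h$ are nonexpansive. As functions of $h$, $\norm{T_hz}$ is nonincreasing and $h\norm{T_hz}$ is nondecreasing; see \cite{BC}. Moreover,
\begin{equation}\label{res}
\norm{u-T_hz}\le\frac{\norm{c+hu-z}}{h}+\sqrt{\frac{\eps}{h}}\qquad\text{if } u\in T^{[\eps]}(c).
\end{equation}
Indeed, for $z=c+hu$ we have $-\eps\le\inner{u-T_hz}{c-J_hz}=-h\norm{u-T_hz}^2$, and the general case follows because $hT_h$ is nonexpansive.

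An \emph{o-minimal structure} is a family of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called \emph{definable}, and so are functions and operators with definable graph. Every o-minimal structure is contained in one in which $\exp$ is definable \cite{Spe}. We may therefore assume that logarithms and real powers are definable. We use the following standard facts \cite{vdD}.
\begin{itemize}
\item[(D1)] A set described by a first-order formula involving definable sets is definable.
\item[(D2)] The domain of a definable real function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family, the number of pieces is bounded. In particular, a bounded definable curve has finite length near an endpoint of its domain.
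\item[(D3)] A definable family of nonempty sets has a definable selection.
\end{itemize}
We also use the quasi-convex decomposition theorem of Kurdyka and Parusi\'nski \cite{KP}.

\begin{theorem}\label{th:KP}
Let $\{X_t\}$ be a definable family of subsets of $\R^n$. There are constants $N$ and $C$ such that every $X_t$ is the union of at most $N$ sets with the following property: any two points $x,x'$ of the set are joined inside it by a piecewise $C^1$ path of length at most $C\norm{x-x'}$.
\end{theorem}

\subsection{An HPE-type framework}\label{sec:hpe}

Let $M\neq0$ be a self-adjoint positive semidefinite operator on $\Z$, and write $\norm{z}_M^2=\inner{Mz}{z}$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf HPE framework for the inclusion $0\in T(z)$.}\\[1mm]
(0) Choose $z_0\in\Z$, $\eta_0\ge0$ and $\sigma\in[0,1)$.\\[1mm]
(1) For $k=1,2,\dots$, find $z_k,\tz_k\in\Z$, $\lambda_k>0$ and $\eps_k,\eta_k\ge0$ such that
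\begin{gather}
v_k:=\lambda_k^{-1}M(z_{k-1}-z_k)\in T^{[\eps_k]}(\tz_k),\label{hpe1}\\
\norm{\tz_k-z_k}_M^2+2\lambda_k\eps_k+\eta_k\le\sigma\norm{\tz_k-z_{k-1}}_M^2+\eta_{k-1}.\label{hpe2}
\end{gather}
\end{minipage}}
\medskip

This is the framework of \cite{GMM16} with a quadratic distance. The case $\lambda_k=1$, $\eps_k=0$ is the one used in \cite{AGM}, and the case $M=I$, $\eta_k=0$ is the method of Solodov and Svaiter \cite{SS}. We measure the $k$th step by
\[
\ell_k:=\big(\norm{\tz_k-z_{k-1}}_M^2+\norm{\tz_k-z_k}_M^2+2\lambda_k\eps_k\big)^{1/2},
\]
and we make three assumptions.
\begin{itemize}
\item[\bf A1)] $T$ is maximal monotone and definable, and $T^{-1}(0)\ne\emptyset$.
\item[\bf A2)] There are $p\ge1$ and $0<\underline\lambda\le\bar\lambda$ such that $\underline\lambda\le\lambda_k\ell_k^{\,p-1}\le\bar\lambda$ for all $k\ge1$.
\item[\bf A3)] There is $\bar\eta\ge0$ such that $\eta_k\le\bar\eta\,\ell_k^2$ for all $k\ge1$.
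\end{itemize}
For $p=1$, {\bf A2} means that $\underline\lambda\le\lambda_k\le\bar\lambda$. If $\eta_k\equiv0$, then $\ell_k$ is within a factor $\sqrt2$ of $\norm{\tz_k-z_{k-1}}_M$, and {\bf A2} is the usual stepsize rule of a method of order $p$. The number $\ell_k$ controls the step and both residuals:
\begin{equation}\label{resid}
\norm{z_k-z_{k-1}}_M\le\sqrt2\,\ell_k,\qquad \norm{v_k}\le\frac{\sqrt{2\norm M}}{\underline\lambda}\,\ell_k^{\,p},\qquad \eps_k\le\frac{\ell_k^{\,p+1}}{2\underline\lambda}.
\end{equation}

The next three theorems are our main results. Their proofs are given in Appendix~\ref{sec:app}.

\begin{theorem}[\bf Pointwise convergence of the HPE]\label{th:main}
Under {\bf A1}--{\bf A3}, every sequence generated by the framework satisfies
\[
\sum_{k\ge1}\ell_k<\infty,\qquad \min_{1\le i\le k}\ell_i=o\Big(\frac1{k\log k}\Big),\qquad \ell_k=o\Big(\frac1k\Big).
\]
In particular, $\norm{v_k}=o(k^{-p})$ and $\eps_k=o(k^{-p-1})$.
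\end{theorem}

\begin{theorem}[\bf Almost monotonicity of the steps]\label{th:mono}
Assume {\bf A1}--{\bf A3} and let $\delta>0$. There is a constant $C_\delta$, depending only on $\delta$, $T$, $M$, $\sigma$ and the constants in {\bf A2}--{\bf A3}, such that
\[
\ell_m\le C_\delta\,\big(\log(2+m-i)\big)^\delta\,\ell_i\qquad\forall\, m\ge i\ge1.
\]
\end{theorem}

By Theorem~\ref{th:main}, there is $\bar z$ with $\norm{z_k-\bar z}_M\to0$. If $M$ is positive definite, then passing to the limit in \eqref{hpe1} gives $0\in T(\bar z)$.

\begin{theorem}[\bf Rates under an error bound]\label{th:holder}
Assume {\bf A1}--{\bf A3}. The estimates
\[
\norm{z_k-\bar z}_M=\cO\big(k^{-\frac q{1-q}}\big),\qquad \min_{1\le i\le k}\ell_i=\cO\big(k^{-\frac1{1-q}}\big),\qquad \ell_k=\cO\big(k^{-\frac1{1-q}}\log^\delta k\big)\quad\forall\,\delta>0
\]
hold in each of the following cases:
\begin{itemize}
\item[(a)] for every $q\in(0,1)$ with $q\le p\chi$, if $M$ is positive definite and there are $\mu,\chi>0$ such that $\dist(y,T^{-1}(0))\le\mu\norm v^\chi$ for all $(y,v)$ in the graph of $T$ near $(\bar z,0)$;
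\item[(b)] for some $q\in(0,1)$, if $T$ is semialgebraic.
\end{itemize}
\end{theorem}

\section{An inexact generalized ADMM and its convergence rates}\label{sec:admm}

In this section $T$ is the operator in \eqref{FAB}. We assume that $f$ and $g$ are definable in a common o-minimal structure and that \eqref{FAB} has a solution. The operator $T$ is the sum of a subdifferential and an affine map with skew linear part, so it is maximal monotone. It is definable by (D1). Hence {\bf A1} holds.

\subsection{The inexact generalized ADMM}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Inexact G-ADMM.}\\[1mm]
(0) Choose $(x_0,y_0,\gamma_0)$, $\beta>0$, tolerances $\tau_1,\tau_2\in[0,1)$, a relaxation factor $\alpha\in(0,2-\tau_1)$, and symmetric positive semidefinite matrices $H_1,H_2$. For $k=1,2,\dots$, perform steps (1) and (2).\\[1mm]
(1) Find $(\tilde x_k,x_k)$ such that, with $\tilde\gamma_k:=\gamma_{k-1}-\beta(A\tilde x_k+By_{k-1}-b)$,
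\begin{gather}
H_1(x_{k-1}-x_k)\in\partial f(\tilde x_k)-A^*\tilde\gamma_k,\label{admm1}\\
\norm{\tilde x_k-x_k}_{H_1}^2\le\frac{\tau_1}\beta\norm{\tilde\gamma_k-\gamma_{k-1}}^2+\tau_2\norm{\tilde x_k-x_{k-1}}_{H_1}^2.\label{admm2}
\end{gather}
(2) With $R_k(y):=\alpha(A\tilde x_k+By_{k-1}-b)+B(y-y_{k-1})$, compute
\[
y_k\in\argmin_y\Big\{g(y)-\inner{\gamma_{k-1}}{By}+\frac\beta2\norm{R_k(y)}^2+\frac12\norm{y-y_{k-1}}_{H_2}^2\Big\},\qquad \gamma_k=\gamma_{k-1}-\beta R_k(y_k).
\]
\end{minipage}}
\medskip

We assume that these steps can be carried out, which is always so when $H_1$ and $H_2$ are positive definite. The choice $\tilde x_k=x_k$ gives the G-ADMM studied in \cite{AGM}. The choice $H_1=I/\beta$ corresponds to the inexact method of \cite{AGM20}, in which an inner solver is stopped as soon as \eqref{admm2} holds. We assume nothing about that solver.

\subsection{The method as an instance of the HPE framework}

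Let $z_k=(x_k,y_k,\gamma_k)$, $\tz_k=(\tilde x_k,y_k,\tilde\gamma_k)$ and $\Delta y_k=y_k-y_{k-1}$. As in \cite{AGM}, let $M$ be the positive semidefinite matrix
\[
M:=\begin{bmatrix}H_1&0&0\\0&H_2+\frac\beta\alpha B^*B&\frac{1-\alpha}\alpha B^*\\[1mm]0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I\end{bmatrix}.
\]
The following embedding is essentially that of \cite{AGM,AGM20}. We include a short proof in order to check {\bf A3}.

\begin{proposition}\label{pr:admm}
Let $\sigma\in[\tau_2,1)$ be so close to $1$ that $\sigma(2-\alpha)-\tau_1\ge10(1-\sigma)/\alpha$. Then \eqref{hpe1} and \eqref{hpe2} hold for $k\ge2$ with $\lambda_k=1$, $\eps_k=0$ and $\eta_k=\frac{2(1-\sigma)}\alpha\norm{\Delta y_k}_{H_2}^2$. Moreover, $\eta_k\le(2/\alpha)\ell_k^2$.
\end{proposition}

\begin{proof}
Put $r=\tilde\gamma_k-\gamma_{k-1}$ and $d=\beta B\Delta y_k$. Then $\gamma_k-\gamma_{k-1}=\alpha r-d$ and $\tilde\gamma_k-\gamma_k=d+(1-\alpha)r$. The last two blocks of $M(z_{k-1}-z_k)$ are therefore $B^*\gamma_k-H_2\Delta y_k-B^*\tilde\gamma_k$ and $(d-r)/\beta=A\tilde x_k+By_k-b$. Step (2) gives
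\begin{equation}\label{optg}
B^*\gamma_k-H_2\Delta y_k\in\partial g(y_k),
\end{equation}
which together with \eqref{admm1} proves \eqref{hpe1}. Next,
\begin{align*}
\norm{\tz_k-z_{k-1}}_M^2&=\norm{\tilde x_k-x_{k-1}}_{H_1}^2+\norm{\Delta y_k}_{H_2}^2+\tfrac1{\alpha\beta}\norm{d+(1-\alpha)r}^2+\tfrac{2-\alpha}\beta\norm r^2,\\
\norm{\tz_k-z_k}_M^2&=\norm{\tilde x_k-x_k}_{H_1}^2+\tfrac1{\alpha\beta}\norm{d+(1-\alpha)r}^2.
\end{align*}
The first identity gives the bound on $\eta_k$. By \eqref{optg} at $k-1$ and $k$, and the monotonicity of $\partial g$,
\[
\beta\big(\norm{\Delta y_k}_{H_2}^2-\norm{\Delta y_{k-1}}_{H_2}^2\big)\le2\inner{\alpha r-d}d\le\alpha^2\norm r^2-\norm d^2.
\]
Hence $\norm{d+(1-\alpha)r}^2\le2\norm d^2+2\norm r^2\le10\norm r^2+2\beta(\norm{\Delta y_{k-1}}_{H_2}^2-\norm{\Delta y_k}_{H_2}^2)$. Using \eqref{admm2}, we obtain
\[
\sigma\norm{\tz_k-z_{k-1}}_M^2-\norm{\tz_k-z_k}_M^2\ge\frac{\sigma(2-\alpha)-\tau_1}\beta\norm r^2-\frac{1-\sigma}{\alpha\beta}\norm{d+(1-\alpha)r}^2\ge\eta_k-\eta_{k-1}.\qedhere
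\]
\end{proof}

\subsection{Iteration-complexity bounds}

\begin{theorem}[\bf Pointwise convergence of the inexact G-ADMM]\label{th:admm}
Every sequence generated by the inexact G-ADMM satisfies $\sum_k\norm{z_k-z_{k-1}}_M<\infty$. The residual $v_k=M(z_{k-1}-z_k)$ satisfies
\[
v_k\in\big(\partial f(\tilde x_k)-A^*\tilde\gamma_k,\ \ \partial g(y_k)-B^*\tilde\gamma_k,\ \ A\tilde x_k+By_k-b\big),\qquad\norm{v_k}=o(1/k).
\]
If $f$ and $g$ are semialgebraic, then $\norm{v_k}=\cO(k^{-1-a})$ for some $a>0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:admm}, the sequence started at $z_1$ is generated by the framework and satisfies {\bf A2}, with $p=1$, and {\bf A3}. Apply Theorems~\ref{th:main} and \ref{th:holder}(b).
\end{proof}

Thus, after $o(1/\epsilon)$ iterations, every iterate solves \eqref{FAB} with residual at most $\epsilon$ and with exact subdifferentials. By comparison, the ergodic residual of \cite{AGM} is $M(z_0-z_k)/k$, which has exact order $1/k$ unless $Mz_0=M\bar z$.

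\section{Other instances and sharpness}\label{sec:other}

\subsection{Extragradient and higher-order methods}

Let $T=F+G$ satisfy {\bf A1}, where $F:\Z\to\Z$ is monotone and continuous and $G$ is maximal monotone. Given an approximation $F_k$ of $F(\tz_k)$, let $\tz_k=(I+\lambda_kG)^{-1}(z_{k-1}-\lambda_kF_k)$, and consider the two updates
\begin{align}
z_k&=\tz_k-\lambda_k(F(\tz_k)-F_k),\label{up1}\\
z_k&=(I+\lambda_kG)^{-1}(z_{k-1}-\lambda_kF(\tz_k)).\label{up2}
\end{align}
In \eqref{up2} we assume that $G=\partial\psi$ for a proper closed convex function $\psi$.

\begin{corollary}\label{cor:eg}
\begin{itemize}
\item[(a)] Let $F$ be $L_1$-Lipschitz and $0<\underline\lambda\le\lambda_k\le\bar\lambda$. Suppose that $F_k=F(z_{k-1})$ and $\bar\lambda L_1<1$, or that $F_k=F(\tz_{k-1})$, $\tz_0=z_0$ and $\bar\lambda L_1<1/2$. Then $\dist(0,T(\tz_k))=o(1/k)$ for \eqref{up1}, and $\dist(0,T(z_k))=o(1/k)$ for \eqref{up2}.
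\item[(b)] Let $p\ge2$ be an integer and let $D^{p-1}F$ be $L_p$-Lipschitz. Let $F_k$ be the value at $\tz_k$ of the Taylor polynomial of $F$ of degree $p-1$ at $z_{k-1}$, and suppose that
\[
0<\sigma_1\le\lambda_kL_p\norm{\tz_k-z_{k-1}}^{p-1}/p!\le\sigma_2<1.
\]
Then $\dist(0,T(\tz_k))=o(k^{-p})$ for \eqref{up1}.
\end{itemize}
In all cases, $\{z_k\}$ has finite length.
\end{corollary}

Part (a) covers the methods of Tseng \cite{Tse}, Korpelevich \cite{Kor}, Malitsky and Tam \cite{MT}, and Popov \cite{Pop}. Part (b) covers the Newton proximal extragradient method \cite{MS10,MS12} and its higher-order versions \cite{LJ}.

\begin{proof}
We follow the embeddings of \cite{SS,MS10}. With $M=I$, we claim that \eqref{hpe1} holds and that
\[
E_k:=\norm{\tz_k-z_k}^2+2\lambda_k\eps_k\le\lambda_k^2\norm{F(\tz_k)-F_k}^2.
\]
For \eqref{up1} this is immediate with $\eps_k=0$. For \eqref{up2}, let $u=v_k-F(\tz_k)\in\partial\psi(z_k)$ and $\tilde u=(z_{k-1}-\tz_k)/\lambda_k-F_k\in\partial\psi(\tz_k)$. Then $u$ is an $\eps_k$-subgradient of $\psi$ at $\tz_k$ for $\eps_k=\inner{\tilde u-u}{\tz_k-z_k}$, which gives \eqref{hpe1}. Also $E_k=2\lambda_k\inner{F(\tz_k)-F_k}{\tz_k-z_k}-\norm{\tz_k-z_k}^2$, which proves the claim.

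Therefore \eqref{hpe2} holds with $\eta_k=0$ in (b) and in the first case of (a). In the second case of (a), $E_k\le a(\norm{\tz_k-z_{k-1}}^2+E_{k-1})$ with $a=2\bar\lambda^2L_1^2<1/2$ and $E_0=0$. So \eqref{hpe2} holds with $\sigma=a/(1-a)$ and $\eta_k=\sigma E_k\le\ell_k^2$. Now apply Theorem~\ref{th:main}. For \eqref{up2}, use also that $F(z_k)+u\in T(z_k)$ has norm at most $\norm{v_k}+L_1\ell_k$.
\end{proof}

\subsection{Sharpness of the rates and of the assumptions}

In the examples below, $M=I$ and $\eps_k=0$, and $\eta_k=0$ unless stated otherwise.

\begin{example}[The exponents]
On $\R$, let $T(z)=\operatorname{sign}(z)|z|^{1/\chi}$ with $q:=p\chi<1$. Exact proximal steps from $z_0>0$ with $\lambda_k\ell_k^{\,p-1}=1$ satisfy $\ell_k=z_{k-1}-z_k=z_k^{1/q}$. Hence $z_k$ and $\ell_k$ have exact orders $k^{-q/(1-q)}$ and $k^{-1/(1-q)}$. The exponents in Theorem~\ref{th:holder} are thus optimal. Since $q$ can be arbitrarily small, so are the powers of $k$ in Theorem~\ref{th:main}.
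\end{example}

\begin{example}[The condition $\sigma<1$ and assumption {\bf A3}]
Let $\lambda_k=1$. If $T$ is the normal cone of $\{0\}$, then $\tz_k=0$ and $z_k=-z_{k-1}$ satisfy \eqref{hpe1}--\eqref{hpe2} with $\sigma=1$, and $\norm{v_k}$ is constant. If $T=I$, any square-summable sequence $\{z_k\}$ satisfies \eqref{hpe1}--\eqref{hpe2} with $\sigma=0$, $\tz_k=z_{k-1}-z_k$ and $\eta_k=\sum_{j>k}\norm{\tz_j-z_j}^2$. Taking $z_k=(-1)^k/(\sqrt{k+2}\,\log(k+2))$ shows that {\bf A3} cannot be dropped.
\end{example}

\begin{example}[The upper bound in {\bf A2}]
For every $\sigma\in(0,1)$, there are a semialgebraic $T$ satisfying {\bf A1} and an HPE sequence of infinite length with $\lambda_k\ge1$. On $\Omega=\{(x,y)\in\R\times\mathbb C:0\le x\le1/2,\ |y|\le x^5\}$, define
\[
F(x,y)=(x^8,\mu(x)y),\qquad\mu(x)=\mathrm ix+x^2.
\]
For two points of $\Omega$ with $x\ge x'$, the inner product in the definition of monotonicity is at least
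\[
x^7(x-x')^2+x^2|y-y'|^2-2x^5(x-x')|y-y'|\ge0.
\]
A semialgebraic nonexpansive map has a semialgebraic nonexpansive extension to the whole space \cite[Theorem A]{AF}. By Minty's parametrization, $F$ therefore has a semialgebraic maximal monotone extension $T$, and $0\in T(0)$.

Start from $(x,y)\in\Omega$ with $x>0$ small. Put $x'=x-x^5$, $y'=\sqrt\sigma x^5/2$, $\lambda=x^5/(x')^8$ and $\tilde y=(y-y')/(\lambda\mu(x'))$. Then $|\tilde y|\le2x^7$, so $\tz=(x',\tilde y)$ lies in $\Omega$. The step with this $\tz$ and $\lambda$ leads to $(x',y')$, and it satisfies \eqref{hpe2} because $|\tilde y-y'|\le\sqrt\sigma x^5$. Next take $\lceil x^{-2}\rceil$ exact proximal steps with stepsize $1$. Together they reduce the first coordinate by at most $2x^6$. Each divides the second coordinate by a number $1+\mu(\cdot)$ whose squared modulus lies in $[1,1+4x^2]$. So these steps stay in $\Omega$, and each has length at least $cx^6$, where $c>0$ depends only on $\sigma$. This cycle has length at least $cx^4$ and reduces $x$ by an amount in $[x^5,2x^5]$. Repeating it gives values $x^{(j)}\downarrow0$ and total length at least $\frac c2\sum_j(x^{(j)}-x^{(j+1)})/x^{(j)}=\infty$.
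\end{example}

\begin{example}[Definability]
Given any positive sequence $\delta_k\to0$, there is a maximal monotone $T$ on $\R^2$, with a zero, for which the exact proximal point method with $\lambda_k=1$ has $\norm{v_k}\ge\delta_k/\sqrt k$ infinitely often. Let $\pi$ be the projection onto $[-1,1]$. The function
\[
\psi(x,y)=\pi(x)\pi(y)+(|x|-1)_+-(|y|-1)_+
\]
is convex-concave and $1$-Lipschitz in each variable. Let $r_1=1$. Inductively choose integers $16\le N_1<N_2<\cdots$ with $\delta_{N_j}\le r_j/5$, and put $\theta_j=N_j^{-1/2}$ and $r_{j+1}=\theta_jr_j/100$. Let $T=\partial_x\Psi\times\partial_y(-\Psi)$, where
\[
\Psi(z)=-\theta_1xy+\sum_{j\ge1}(\theta_j-\theta_{j+1})\,r_{j+1}^2\,\psi(z/r_{j+1}),\qquad z=(x,y).
\]
Every $v\in T(z)$ satisfies $\norm v\le3\theta_1\norm z\le\norm z$. If $\norm z<r_j$, it also satisfies $\norm{v-\theta_j(-y,x)}\le2\theta_jr_{j+1}=\theta_j^2r_j/50$. The convex set $T^{-1}(0)$ contains $0$ and misses the circles $\norm z=r_j/2$, so it equals $\{0\}$.

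Let $\norm{z_0}=1$. Then $\norm{z_k}$ decreases to $0$, and the first iterate with $\norm{z_k}<r_j$ has norm at least $r_j/2$. Afterwards $\norm{z_{k-1}}\le(1+\theta_j^2)^{1/2}\norm{z_k}+\theta_j^2r_j/50$. After $N_j$ further steps we thus still have $\norm{z_k}\ge r_j/4$ and $\norm{v_k}\ge\theta_jr_j/5$. Since $\norm{v_k}$ is nonincreasing for this method, $\norm{v_{N_j}}\ge\delta_{N_j}/\sqrt{N_j}$.
\end{example}

We do not know whether the logarithmic factor in Theorem~\ref{th:mono} can be removed.

\appendix
\section{Appendix (Proofs of Theorems~\ref{th:main}, \ref{th:mono} and \ref{th:holder})}\label{sec:app}

Unless stated otherwise, a \emph{constant} depends only on $T$, $M$, $\sigma$ and the numbers in {\bf A2}--{\bf A3}, and not on the sequence. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$. In Subsections~\ref{ss:vortex} and \ref{ss:extract}, $\cO(Y)$ denotes a quantity whose absolute value is $\lesssim Y$.

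\subsection{Reduction to the Euclidean metric}

Write $M=Q^*Q$, where $Q:\Z\to\R^d$ is onto.

\begin{lemma}\label{lem:red}
There is a maximal monotone operator $\hat T$ on $\R^d$, definable in every o-minimal structure in which $T$ is, such that $Q^*u\in T^{[\eps]}(z)$ implies $u\in\hat T^{[\eps]}(Qz)$.
\end{lemma}

\begin{proof}
For $x\in\R^d$ and $t>0$, let $z^t=z^t(x)$ be the unique solution of $Q^*(x-Qz^t)-tz^t\in T(z^t)$. By monotonicity, the map $x\mapsto Qz^t(x)$ is firmly nonexpansive. If $Q^*u\in T^{[\eps]}(z)$, then
\begin{equation}\label{red}
\inner{u-(x-Qz^t)}{Qz-Qz^t}\ge-\eps-t\inner{z^t}{z-z^t}\ge-\eps-t\norm z^2/4.
\end{equation}
Taking $z\in T^{-1}(0)$ and $u=0$ shows that $Qz^t$ is bounded as $t\downarrow0$. By (D2), it has a limit $J(x)$. The map $J$ is definable and firmly nonexpansive on $\R^d$, so $\{(J(x),x-J(x)):x\in\R^d\}$ is the graph of a definable maximal monotone operator $\hat T$. Letting $t\downarrow0$ in \eqref{red} completes the proof.
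\end{proof}

The points $Qz_k$ and $Q\tz_k$ satisfy \eqref{hpe1}--\eqref{hpe2} for $(\hat T,I)$, with the same $\lambda_k,\eps_k,\eta_k$ and $\ell_k$. The operator $\hat T$ has a zero, and it equals $(Q^*)^{-1}TQ^{-1}$ when $M$ is positive definite. In view of \eqref{resid}, \emph{we may and do assume from now on that $\Z=\R^d$ and $M=I$}.

Put $\theta=(1-\sigma)/(1+\sigma)$ and $\zeta_k=(1+\theta)\eta_k$. Multiply \eqref{hpe2} by $1+\theta$ and use the identity
\[
\norm{z_{k-1}-y}^2-\norm{z_k-y}^2=2\lambda_k\inner{v_k}{\tz_k-y}+\norm{\tz_k-z_{k-1}}^2-\norm{\tz_k-z_k}^2.
\]
This gives, for all $y\in\R^d$,
\begin{equation}\label{F}
\norm{z_k-y}^2+\zeta_k+\theta\ell_k^2+2\lambda_k\big(\eps_k+\inner{v_k}{\tz_k-y}\big)\le\norm{z_{k-1}-y}^2+\zeta_{k-1}.
\end{equation}
For $y\in T^{-1}(0)$ the term in parentheses is nonnegative. Hence $\norm{z_k-y}^2+\zeta_k$ is nonincreasing and $\sum_k\ell_k^2<\infty$. If $\ell_i=0$, then $0\in T(z_i)$ and $\zeta_i=0$, so $\ell_k=0$ for all $k\ge i$.

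\begin{lemma}\label{lem:drift}
Let $v\in T(y)$, $j\ge k$ and $t=\lambda_{k+1}+\dots+\lambda_j$. Then
\[
\Big(\norm{z_j-y}^2+\zeta_j+\frac\theta2\sum_{i=k+1}^j\ell_i^2\Big)^{1/2}\le\big(\norm{z_k-y}^2+\zeta_k\big)^{1/2}+\sqrt{2/\theta}\;t\norm v.
\]
\end{lemma}

\begin{proof}
Denote the left side by $R_j$. We have $\eps_j+\inner{v_j}{\tz_j-y}\ge\inner v{\tz_j-y}\ge-\norm v(R_{j-1}+\ell_j)$. By \eqref{F},
\[
R_j^2\le R_{j-1}^2+2\lambda_j\norm v(R_{j-1}+\ell_j)-\tfrac\theta2\ell_j^2\le\big(R_{j-1}+\sqrt{2/\theta}\,\lambda_j\norm v\big)^2.\qedhere
\]
\end{proof}

\subsection{Discounted ergodic averages}

Define
\[
\rho_k(h):=\big(h^2\norm{T_hz_k}^2+\zeta_k\big)^{1/2}.
\]
Fix indices $a\le m$ such that $\lambda_k\le1$ for $a<k\le m$, and fix a time scale $h\ge1$. We average the future of the sequence over a time of order $h$. Set $(c_m,u_m,\heps_m)=(J_hz_m,T_hz_m,0)$. For $k=m,\dots,a+1$, set $\tau_k=\lambda_k/h$ and
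\begin{equation}\label{avg}
\begin{aligned}
(c_{k-1},u_{k-1})&=\tau_k(\tz_k,v_k)+(1-\tau_k)(c_k,u_k),\\
\heps_{k-1}&=\tau_k\eps_k+(1-\tau_k)\heps_k+\tau_k(1-\tau_k)\inner{v_k-u_k}{\tz_k-c_k}.
\end{aligned}
\end{equation}
Put $y_k=z_k-hu_k$ and $e_k=c_k-y_k$. Then $e_m=0$, and a direct computation gives
\begin{equation}\label{yrec}
y_{k-1}=y_k+\lambda_ku_k=\tau_kz_k+(1-\tau_k)y_k,\qquad e_{k-1}=\tau_k(\tz_k-z_k)+(1-\tau_k)e_k.
\end{equation}

\begin{lemma}\label{lem:avg}
The following statements hold, with sums over $a<k\le m$ and constants depending only on $\sigma$:
\begin{itemize}
\item[(a)] $\heps_k\ge0$, $u_k\in T^{[\heps_k]}(c_k)$ and $h\norm{u_k}+\norm{c_k-z_k}\lesssim\rho_k(h)$ for $a\le k\le m$;
\item[(b)] $\sum\lambda_k\norm{e_k}^2\le\sum\ell_k^2$;
\item[(c)] $\rho_m(h)^2+h\heps_a+\sum(\ell_k^2+\lambda_k\heps_k)\lesssim\rho_a(h)^2+\sum\lambda_k\norm{u_k}^2$.
\end{itemize}
\end{lemma}

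\begin{proof}
(a) The first two claims follow from Theorem~\ref{th:trans}. Let $t_{kj}=\lambda_{k+1}+\dots+\lambda_j$. For $j>k$, Lemma~\ref{lem:drift} with $(y,v)=(J_hz_k,T_hz_k)$ shows that $z_j$ and $\tz_j$ are at distance $\lesssim\rho_k(h)(1+t_{kj}/h)$ from $z_k$. Since $J_h$ is nonexpansive, $c_m$ obeys the same bound with $j=m$. Now $c_k$ is a convex combination of $\tz_{k+1},\dots,\tz_m,c_m$, and $y_k$ is the same combination of $z_{k+1},\dots,z_m,c_m$. The corresponding mean $\bar t_k$ of the times $t_{kj}$ satisfies $\bar t_m=0$ and $\bar t_{k-1}=\lambda_k+(1-\tau_k)\bar t_k$. Hence $\bar t_k\le h$, and the bound follows.

(b) By \eqref{yrec} and convexity, $\lambda_k\norm{e_k}^2\le\lambda_k\ell_k^2+h(\norm{e_k}^2-\norm{e_{k-1}}^2)$. Sum over $k$ and use $e_m=0$.

(c) Define $\mathcal A_k(y)=\heps_k+\inner{u_k}{c_k-y}$ and $\Phi_k(y)=\norm{z_k-y}^2+\zeta_k-2h\mathcal A_k(y)$. By \eqref{avg},
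\[
\mathcal A_{k-1}(y)=\tau_k\big(\eps_k+\inner{v_k}{\tz_k-y}\big)+(1-\tau_k)\mathcal A_k(y).
\]
So \eqref{F} becomes $\Phi_{k-1}\ge\Phi_k+\theta\ell_k^2+2\lambda_k\mathcal A_k$. Also $\Phi_k(y)=\Phi_k(y_k)+\norm{y-y_k}^2$. Evaluating at $y_{k-1}=y_k+\lambda_ku_k$, we get
\[
\Phi_{k-1}(y_{k-1})-\Phi_k(y_k)\ge\theta\ell_k^2+2\lambda_k\heps_k+2\lambda_k\inner{u_k}{e_k}-\lambda_k^2\norm{u_k}^2.
\]
At the endpoints, $\Phi_m(y_m)=\rho_m(h)^2$ and $\Phi_a(y_a)\le\Phi_a(c_a)=\norm{z_a-c_a}^2+\zeta_a-2h\heps_a$. Sum over $k$, use $2|\inner{u_k}{e_k}|\le\frac2\theta\norm{u_k}^2+\frac\theta2\norm{e_k}^2$, and apply (a) and (b).
\end{proof}

\subsection{Phases}\label{ss:phase}

Let $s>0$. An \emph{$s$-phase} is a block of indices $a,a+1,\dots,a+n$, with $a,n\ge1$, such that
\[
\ell_a\le s,\qquad\ell_k\ge s/2\quad\text{for } a<k\le a+n.
\]
By {\bf A2}, $\lambda_k\le\lambda_*:=\bar\lambda(2/s)^{p-1}$ for $a<k\le a+n$, and $\lambda_a\gtrsim\lambda_*$. The \emph{speed}, \emph{length} and \emph{width} of the phase are
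\[
w=w(s):=\frac s{\lambda_*}=\frac{s^p}{2^{p-1}\bar\lambda},\qquad L:=ns,\qquad D:=s\sqrt n+\max_{a\le i,j\le a+n}\norm{z_i-z_j}.
\]
Conditions \eqref{hpe1}--\eqref{hpe2} are preserved when $(T,\lambda_k,v_k,\eps_k)$ is replaced by $(\lambda_*T,\lambda_k/\lambda_*,\lambda_*v_k,\lambda_*\eps_k)$. We say that the phase is \emph{normalized} once this replacement is made and the indices are shifted so that $a=0$. Then $\lambda_k\le1$ for $1\le k\le n$, the speed becomes $s$, and a time $t$ becomes $h=t/\lambda_*$, so that $hs=tw$.

\begin{lemma}\label{lem:phase}
For every $s$-phase, every index $k$ in it and every $t>0$:
\begin{itemize}
\item[(a)] $\sum_{i=a}^{a+n}\ell_i^2\lesssim ns^2$, and hence $\sum_{i=a}^{a+n}\ell_i\lesssim L$ and $D\lesssim L$;
\item[(b)] $\rho_k(t)\lesssim tw+s\sqrt n$;
\item[(c)] $t\norm{T_tz_k}\lesssim D$, provided that $t\le L/w$ and $n$ exceeds a suitable constant.
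\end{itemize}
\end{lemma}

\begin{proof}
Normalize the phase. Since $\ell_0\le s$ and $\lambda_0\gtrsim1$, we have $\norm{v_0}+\norm{\tz_0-z_0}\lesssim s$ and $\eps_0\lesssim s^2$. By {\bf A3}, $\zeta_0\lesssim s^2$. So \eqref{res} gives
\begin{equation}\label{rho0}
\rho_0(h)\lesssim hs\qquad\forall\, h\ge1.
\end{equation}
Let $h_0=C_0\sqrt n$ and $P=\max_{0\le k\le n}\rho_k(h_0)^2$. Parts (a) and (c) of Lemma~\ref{lem:avg}, applied with each endpoint $m\le n$, give
\[
P+\sum_{k=1}^n\ell_k^2\lesssim h_0^2s^2+nP/h_0^2.
\]
For a large constant $C_0$ the last term is absorbed. This proves (a) and $P\lesssim ns^2$. Since $\rho_k(h)\le\max\{1,h/h_0\}\rho_k(h_0)$, part (b) follows.

From now on, a superscript $h$ denotes the averages with $a=0$, $m=n$ and scale $h$. We have $\sum_{k=1}^n\ell_k^2\ge ns^2/4$. Let $h_1=c_*\sqrt n$, where $c_*\in(0,1)$ is a small constant, and let $n$ be so large that $h_1\ge2$. By \eqref{rho0}, the term $\rho_0(h_1)^2$ in Lemma~\ref{lem:avg}(c) is absorbed by $\sum\ell_k^2$. Together with (b) and Lemma~\ref{lem:avg}(a), this gives
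\begin{equation}\label{lower}
\sum_{k=1}^n\lambda_k\norm{u_k^{h_1}}^2\gtrsim ns^2,\qquad\text{and}\qquad\norm{u_k^h}\lesssim s,\quad\norm{c_k^h-z_k}\lesssim hs\quad\forall\, h\ge h_1.
\end{equation}
In particular, $t_*:=\sum_{k=1}^n\lambda_k\gtrsim n$. Apply Theorem~\ref{th:trans} to the points $(\tz_k,v_k)$ with weights $\lambda_k/t_*$. We obtain $u\in T^{[\eps]}(c)$ with $u=(z_0-z_n)/t_*$. By (a), $\norm{c-z_k}\lesssim D$ for all $k$. Summing \eqref{F} with $y=c$ gives $2t_*\eps\le\norm{z_0-c}^2+\zeta_0\lesssim D^2$. For $h\le n$, \eqref{res} now yields $h\norm{T_hz_k}\le2h\norm u+\norm{c-z_k}+\sqrt{h\eps}\lesssim D$.
\end{proof}

\subsection{Vortices and their rigidity}\label{ss:vortex}

Fix $K\ge1$. In this subsection, constants may also depend on $K$. A \emph{$K$-vortex} consists of numbers $r,w,L>0$ and three pairs $(c_i,u_i)$ such that, with $\eps:=Kr^2w/L$ and for all $i,j\in\{1,2,3\}$,
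\begin{equation}\label{vortex}
\begin{gathered}
u_i\in T^{[\eps]}(c_i),\qquad\inner{u_i-u_j}{c_i-c_j}\le\eps,\\
\norm{u_i}\le Kw,\qquad\norm{c_i-c_j}\le Kr,\qquad\inner{u_2-u_3}{c_1-c_2}\ge rw/K.
\end{gathered}
\end{equation}
The model is a rotation of radius $r$ and speed $w$ that is damped only after covering a distance $L$. Its period is of order $r/w$. The \emph{centre} of the vortex is $c=(c_1+c_2+c_3)/3$, and its \emph{shape} is $S=((c_i-c)/r,u_i/w)_{i\le3}$. Thus $\norm S\lesssim1$, and $(S,c,r,w,L)$ determines the vortex. Conditions \eqref{vortex} are preserved when $K$ increases, when $L$ decreases, and when $T$, the $u_i$ and $w$ are multiplied by the same positive number.

The next lemma says that nearby vortices have nearly the same period. It is in the spirit of Korn's inequality, which controls the variation of the skew part of a derivative by the symmetric part.

\begin{lemma}\label{lem:two}
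Consider two $K$-vortices such that $|\log(r'/r)|$, $|\log(w'/w)|$ and $|\log(L'/L)|$ are at most $1$. Then
\[
\Big|\log\frac{r'}{w'}-\log\frac rw\Big|\lesssim\norm{S-S'}+\frac rL+\Big(\norm{S-S'}+\Big|\log\frac{w'}w\Big|\Big)\frac{\norm{c-c'}}r.
\]
\end{lemma}

\begin{proof}
By \eqref{pair}, the nine numbers $m_{ij}=\inner{u_i-u_j'}{c_i-c_j'}+2(\eps+\eps')$ are nonnegative. Let $u$ and $u'$ be the means of the $u_i$ and the $u_i'$. Expanding around the means gives
\begin{align*}
\sum_{i,j}m_{ij}&=9\inner{u-u'}{c-c'}+\sum_{i<j}\big(\inner{u_i-u_j}{c_i-c_j}+\inner{u_i'-u_j'}{c_i'-c_j'}\big)+18(\eps+\eps')\\
&\le9\norm{u-u'}\norm{c-c'}+21(\eps+\eps').
\end{align*}
This sum bounds $|m_{13}-m_{12}+m_{22}-m_{23}|$, so
\begin{equation}\label{cross}
\big|\inner{c_1-c_2}{u_2'-u_3'}+\inner{u_1-u_2}{c_2'-c_3'}\big|\lesssim\norm{u-u'}\norm{c-c'}+r^2w/L.
\end{equation}
Let $X=\inner{c_1-c_2}{u_2-u_3}/(rw)\ge1/K$ and $Y=\inner{u_1-u_2}{c_2-c_3}/(rw)$. Applying \eqref{cross} to two copies of the first vortex gives $|X+Y|\lesssim r/L$. The expression inside the absolute value in \eqref{cross} therefore equals
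\[
rw'X+r'wY+\cO(rw\norm{S-S'})=(rw'-r'w)X+\cO\big(rw(\norm{S-S'}+r/L)\big).
\]
Finally, $\norm{u-u'}\lesssim w(\norm{S-S'}+|\log(w'/w)|)$ and $|rw'-r'w|\gtrsim rw|\log(r'w/(rw'))|$. Dividing by $rw$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\kappa\in(0,1]$ and $\Lambda\ge1$. Consider a piecewise $C^1$ path of $K$-vortices, defined on a compact interval, along which $r\le\kappa L$. Define its weighted length by
\[
\mathcal L:=\int\Big(\frac\Lambda\kappa\norm{dS}+\Lambda|d\log w|+|d\log r|+|d\log L|+\frac{\norm{dc}}{\Lambda\kappa^2L}\Big).
\]
Then the values of $\log(r/w)$ at the endpoints differ by at most $1+C\kappa\mathcal L$, where the constant $C$ does not depend on $\kappa$ or $\Lambda$.
\end{lemma}

\begin{proof}
Cut the path into consecutive arcs. Each arc has weighted length $l=r/(\kappa L)\le1$, where $r$ and $L$ are evaluated at its starting point, except that the last arc may be shorter. There are finitely many arcs, since $r/L$ is bounded away from zero on the path. The endpoints of a complete arc satisfy the hypothesis of Lemma~\ref{lem:two}, and
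\[
\norm{S-S'}\le\frac{\kappa l}\Lambda,\qquad\Big|\log\frac{w'}w\Big|\le\frac l\Lambda,\qquad\frac rL=\kappa l,\qquad\norm{c-c'}\le3\Lambda\kappa^2Ll=3\Lambda\kappa r.
\]
So $\log(r/w)$ changes by $\cO(\kappa l)$ on this arc. On the last arc it changes by at most $1$. Summing over the arcs proves the lemma.
\end{proof}

\begin{lemma}\label{lem:class}
There are constants $N$, $C$ and $\kappa_1\in(0,1]$ with the following property. For all $z\in\R^d$, $\kappa\in(0,\kappa_1]$ and $\Lambda\ge1$, the $K$-vortices with $r\le\kappa L$ and $\norm{c-z}\le\Lambda^2\kappa^2L$ can be divided into at most $N$ classes, so that any two members of a class satisfy
\[
\Big|\log\frac{r'}{w'}-\log\frac rw\Big|\le C\Lambda\Big(1+\kappa\Big|\log\frac{w'}w\Big|+\kappa\Big|\log\frac{L'}L\Big|\Big).
\]
\end{lemma}

\begin{proof}
Describe these vortices by the coordinates
\[
x=\Big(\frac\Lambda\kappa S,\ \Lambda\log w,\ \log r,\ \Lambda\log L,\ \hat c\Big),\qquad\hat c:=\frac{c-z}{\Lambda\kappa^2L}.
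\]
By (D1), we obtain a definable family of sets with parameters $(z,\kappa,\Lambda)$. Take as classes the pieces given by Theorem~\ref{th:KP}. We have $dc/(\Lambda\kappa^2L)=d\hat c+\hat c\,d\log L$ and $\norm{\hat c}\le\Lambda$. Hence the weighted length of a path is at most a constant times its Euclidean length in the coordinates $x$. Two members of a class are therefore joined by a path with
\[
\mathcal L\lesssim\norm{x-x'}\lesssim\frac\Lambda\kappa+\Lambda\Big|\log\frac{w'}w\Big|+\Lambda\Big|\log\frac{L'}L\Big|+\Big|\log\frac{r'}{w'}-\log\frac rw\Big|.
\]
Apply Lemma~\ref{lem:path}. If $\kappa_1$ is small, the last term is absorbed.
\end{proof}

\subsection{A narrow phase contains a vortex}\label{ss:extract}

\begin{proposition}\label{pr:extract}
There are constants $K\ge1$ and $\xi_0\in(0,1)$ with the following property. If an $s$-phase satisfies $D\le\xi_0L$, then there is a $K$-vortex whose parameters $w$ and $L$ are the speed and length of the phase, and such that
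\[
r\ge s\sqrt n/K,\qquad r+\norm{c-z_k}\le KD\quad\text{for every $k$ in the phase}.
\]
If, in addition, $t>0$ is such that $\norm{T_tz_k}\le\xi_0w$ for every $k$ in the phase, then the vortex can be chosen with $r/w\le t$.
\end{proposition}

\begin{proof}
Normalize the phase, rescaling $t$ accordingly, and put $t=\infty$ if no $t$ is given. Until the last paragraph of the proof, the implicit constants do not depend on $\xi_0$, which will be taken small. The hypothesis gives $n\ge\xi_0^{-2}$, so \eqref{lower} and Lemma~\ref{lem:phase}(c) are available. Let $H=\min\{t,\xi_0^{-1/2}D/s\}$. Then
\begin{equation}\label{H}
H\le\sqrt{\xi_0}\,n,\qquad\norm{T_hz_k}\lesssim\sqrt{\xi_0}\,s\quad\forall\, h\ge H,\ 0\le k\le n.
\end{equation}
For $E\subset\{1,\dots,n\}$, write $\lambda(E)=\sum_{k\in E}\lambda_k\le n$.

\medskip\noindent\emph{Step 1: the defect is small on average.}
For $h\ge h_1$ and $1\le k\le n$, consider the triple
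\begin{equation}\label{triple}
(\tz_k,v_k),\qquad(c_k^h,u_k^h),\qquad(c_k^{2h},u_k^{2h}).
\end{equation}
Let $q_k^{12},q_k^{13},q_k^{23}$ be the inner products $\inner{u_i-u_j}{c_i-c_j}$ formed from it as in \eqref{vortex}. Define its defect by
\[
\Delta_k(h):=\eps_k+\heps_k^h+\heps_k^{2h}+|q_k^{12}|+|q_k^{13}|+|q_k^{23}|+s\big(\ell_k+\norm{e_k^h}+\norm{e_k^{2h}}\big).
\]
We claim that
\begin{equation}\label{defect}
\sum_{k=1}^n\lambda_k\Delta_k(h)\lesssim h^2s^2.
\end{equation}
Note that $n\lesssim h^2$. For the terms other than the $q_k^{ij}$, the claim follows from Lemma~\ref{lem:phase}(a), Lemma~\ref{lem:avg}(b) and (c), \eqref{rho0}, \eqref{lower} and the Cauchy--Schwarz inequality. The same estimates give $h\heps_0^h\lesssim h^2s^2$. By \eqref{pair}, the negative parts of the $q_k^{ij}$ are then under control, so it suffices to bound their signed sums from above. By \eqref{avg},
\[
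\sum_k\lambda_k(1-\lambda_k/h)\,q_k^{12}\le h\heps_0^h+\sum_k\lambda_k\heps_k^h\lesssim h^2s^2,
\]
and $1-\lambda_k/h\ge1/2$. The same argument with $2h$ handles $q_k^{13}$. Finally, by \eqref{yrec}, the vector $d_k=y_k^h-y_k^{2h}$ satisfies $d_{k-1}-d_k=\lambda_k(u_k^h-u_k^{2h})$. Thus
\[
\lambda_kq_k^{23}\le\tfrac12\big(\norm{d_{k-1}}^2-\norm{d_k}^2\big)+\lambda_k\inner{u_k^h-u_k^{2h}}{e_k^h-e_k^{2h}}.
\]
Since $\norm{d_0}\lesssim hs$, summation proves \eqref{defect}.

Write $u=u_k^h$, $u'=u_k^{2h}$ and $\Delta=\Delta_k(h)$. We have $c_k^h-c_k^{2h}=h(2u'-u)+e_k^h-e_k^{2h}$, so $h\inner{u-u'}{2u'-u}=\cO(\Delta)$. Also $\tz_k-c_k^h=hu+(\tz_k-z_k)-e_k^h$. It follows that
\begin{align}
\norm u^2-\norm{u'}^2&=3\norm{u-u'}^2+\cO(\Delta/h),\label{pyth}\\
\inner{u-u'}{\tz_k-c_k^h}&=2h\norm{u-u'}^2+\cO(\Delta).\label{circ}
\end{align}
Moreover, $\norm{e_k^h}+\norm{e_k^{2h}}\lesssim hs$ by \eqref{lower}, so \eqref{res} gives
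\begin{equation}\label{close}
\norm{u-T_hz_k}^2+\norm{u'-T_{2h}z_k}^2\lesssim\Delta/h.
\end{equation}

\medskip\noindent\emph{Step 2: at many indices, some scale carries a rotation.}
Let $\mathcal H$ be the set of the numbers $2^ih_1$, $i\ge0$, that do not exceed $\max\{H,h_1\}$. Then $\sum_{h\in\mathcal H}h\le2\sqrt{\xi_0}\,n$. By \eqref{lower}, there is a constant $\nu_0>0$ such that $\lambda(\{k:\norm{u_k^{h_1}}\ge\nu_0s\})\ge2\nu_0n$. Lemma~\ref{lem:phase}(a) and \eqref{defect} give
\[
\sum_k\lambda_k\norm{v_k}\lesssim ns,\qquad\sum_k\lambda_k\sum_{h\in\mathcal H}\frac{\Delta_k(h)}h\lesssim\sqrt{\xi_0}\,ns^2.
\]
By Markov's inequality, for small $\xi_0$ there is a set $E$ with $\lambda(E)\ge\nu_0n$ such that
\[
\norm{u_k^{h_1}}\ge\nu_0s,\qquad\norm{v_k}\lesssim s,\qquad\sum_{h\in\mathcal H}\frac{\Delta_k(h)}h\le\xi_0^{1/4}s^2\qquad\forall\, k\in E.
\]
Fix $k\in E$ and put $\omega_h=\norm{T_hz_k-T_{2h}z_k}$. Sum \eqref{pyth} over $\mathcal H$, and use \eqref{close}, \eqref{H} and $2\max\mathcal H>H$. This gives
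\[
\nu_0^2s^2\le6\sum_{h\in\mathcal H}\omega_h^2+\cO(\xi_0^{1/4}s^2).
\]
By (D2), each coordinate of the continuous curve $h\mapsto T_hz$ has a bounded number of intervals of monotonicity. The bound does not depend on $z$ and is not affected by the normalization. Hence $\sum_{h\in\mathcal H}\omega_h\lesssim\norm{T_{h_1}z_k}\lesssim s$. For small $\xi_0$, we conclude that $\omega_h\gtrsim s$ for some $h=h(k)\in\mathcal H$. This scale satisfies $h(k)\le H$ by \eqref{H}. By \eqref{close} and \eqref{circ},
\begin{equation}\label{rot}
\inner{u_k^h-u_k^{2h}}{\tz_k-c_k^h}\gtrsim hs^2\qquad\text{for } h=h(k).
\end{equation}

\medskip\noindent\emph{Step 3: one scale serves a fixed fraction of the indices.}
Let $n_h=\lambda(\{k\in E:h(k)=h\})$, so that $\sum_hn_h\ge\nu_0n$. If $n_h>0$, then \eqref{defect} provides $k\in E$ with $h(k)=h$ and $\Delta_k(h)\lesssim h^2s^2/n_h$. By \eqref{lower}, \eqref{rot} and $\ell_k\lesssim s\sqrt n\lesssim hs$, the triple \eqref{triple} is then a $K_0$-vortex with
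\[
(r,w,L)=(hs,\,s,\,n_hs),
\]
where the constant $K_0$ does not depend on $\xi_0$. Its centre is within $\cO(hs)$ of $z_k$, and hence within $\cO(ns)$ of $z_0$.

Let $\kappa_1$ be given by Lemma~\ref{lem:class} for $K_0$. For small $\xi_0$, the scales with $h>\kappa_1n_h/2$ contribute at most $4\sqrt{\xi_0}\,n/\kappa_1\le\nu_0n/2$ to $\sum_hn_h$. Among the other scales, consider those with $\nu<n_h\le2\nu$, for a given $\nu\in(0,n]$. Each of them yields a $K_0$-vortex with parameters $(hs,s,\nu s)$, and $h\le\kappa_1\nu$. Apply Lemma~\ref{lem:class} with $z=z_0$, $\kappa=\kappa_1$ and $\Lambda$ a large constant multiple of $\sqrt{n/\nu}$. These vortices have the same $w$ and $L$, and their radii are distinct terms of a geometric progression of ratio $2$. So their number is $\cO(\sqrt{n/\nu})$. Let $n_*=\max_hn_h$, and sum over $\nu=2^{-i}n_*$, $i\ge1$. We get
\[
\nu_0n/2\lesssim\sum_\nu\nu\sqrt{n/\nu}\lesssim\sqrt{nn_*}.
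\]
Hence $n_*\gtrsim n$.

Now fix $\xi_0$, and take the vortex of a scale $h$ with $n_h=n_*$. It satisfies $c_*s\sqrt n\le r\le Hs\le\xi_0^{-1/2}D$ and $r/w=h\le t$. For a large enough constant $K$, it is a $K$-vortex with $L=ns$ and has all the stated properties.
\end{proof}

From now on, $K$ and $\xi_0$ are the constants of Proposition~\ref{pr:extract}, and Lemmas~\ref{lem:path} and \ref{lem:class} are used with this $K$.

\subsection{Proofs of the main theorems}

\noindent{\bf Proof of Theorem~\ref{th:mono}:}
We may assume that $\ell_m>\ell_i>0$. Let $\Gamma\ge3$ be a large constant, and let $J$ be the largest integer such that $\Gamma^J\ell_i<\ell_m$. Since $\ell_m\le\Gamma^{J+1}\ell_i$, we have to bound $J$.

For $0\le j\le J$, put $s_j=\Gamma^j\ell_i$, and let $a_j$ be the last index in $[i,m]$ with $\ell_{a_j}\le s_j$. The blocks $a_j,\dots,m$ are nested $s_j$-phases. Denote their parameters by $n_j=m-a_j$, $w_j$, $L_j$ and $D_j$, and put $t_j=s_j\sqrt{n_j}/w_j$. By Lemma~\ref{lem:phase}(b),
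\begin{equation}\label{tj}
\rho_k(t_j)\lesssim L_jn_j^{-1/2},\qquad\norm{T_{t_j}z_k}\lesssim w_j\qquad\text{for } a_j\le k\le m.
\end{equation}
Lemma~\ref{lem:phase}(a) gives $n_{j+1}s_{j+1}^2\lesssim n_js_j^2$. Also $w_{j+1}=\Gamma^pw_j$. We fix $\Gamma$ so large that, for $0\le j<J$,
\begin{equation}\label{geom}
n_{j+1}\le\Gamma^{-3/2}n_j,\qquad L_{j+1}\le\Gamma^{-1/2}L_j,\qquad\norm{T_{t_j}z_k}\le\xi_0w_{j+1}\quad\text{for } a_j\le k\le m.
\end{equation}
In particular, $n_j\ge\Gamma^{J-j}$. Let $\kappa\in(0,\kappa_1]$ be a parameter to be chosen in terms of $\delta$, and let $\xi=\min\{\xi_0,\kappa^2/K\}$. Call a level $j$ \emph{wide} if $D_j>\xi L_j$, and \emph{narrow} otherwise. The implicit constants below do not depend on $\kappa$.

\medskip\noindent\emph{Wide levels.}
We count these by a packing argument for directions, of the kind used for self-contracted curves \cite{DDDL}. Let $J_1$ be a large integer depending on $\xi$, and let $j\le J-J_1$ be wide. Then $s_j\sqrt{n_j}\le\xi L_j/2$, so there is $k_j\in[a_j,m]$ with $\norm{z_{k_j}-z_m}\ge\xi L_j/4$. Put $d_j=J_{t_j}z_{k_j}-z_m$. By \eqref{tj} and Lemma~\ref{lem:phase}(a), $\xi L_j/8\le\norm{d_j}\lesssim L_j$.

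Let $l\le j-J_1$ also be wide. Apply Lemma~\ref{lem:drift} between the indices $k_j$ and $m$, with $(y,v)=(J_{t_l}z_{k_l},T_{t_l}z_{k_l})$. The sum of the stepsizes between these indices is at most $L_j/w_j$. Using \eqref{tj}, we obtain
\[
\norm{d_l}-\norm{d_l-d_j}\lesssim L_j\big(n_j^{-1/2}+w_l/w_j\big).
\]
On the other hand, $\norm{d_l-d_j}\le\norm{d_l}-\inner{d_l}{d_j}/\norm{d_l}+\norm{d_j}^2/(2\norm{d_l})$. Therefore
\[
\frac{\inner{d_l}{d_j}}{\norm{d_l}\norm{d_j}}\lesssim\frac1\xi\Big(\frac{L_j}{L_l}+n_j^{-1/2}+\frac{w_l}{w_j}\Big)\lesssim\frac{\Gamma^{-J_1/2}}\xi.
\]
For large $J_1$, the left side is at most $1/2$. In $\R^d$ there are at most $3^d$ unit vectors with pairwise inner products at most $1/2$. Hence there are at most $(3^d+1)J_1$ wide levels.

\medskip\noindent\emph{Narrow levels.}
For each narrow level $j\ge1$, Proposition~\ref{pr:extract} with $t=t_{j-1}$, which is allowed by \eqref{geom}, gives a vortex with parameters $(r_j,w_j,L_j)$ such that
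\[
t_j/K\le r_j/w_j\le t_{j-1}.
\]
Both $r_j$ and the distance from the centre to $z_m$ are at most $\kappa^2L_j$. Divide these levels into the $N$ classes of Lemma~\ref{lem:class}, with $z=z_m$ and $\Lambda=1$.

Let $l<j$ belong to the same class. Since $t_j$ is proportional to $s_j^{1-p}\sqrt{n_j}$, we have $t_l/t_{j-1}\ge\sqrt{n_l/n_{j-1}}$. By \eqref{geom}, $|\log(w_j/w_l)|+|\log(L_j/L_l)|\lesssim\log(n_l/n_j)$. So Lemma~\ref{lem:class} gives
\[
\log(n_l/n_{j-1})\lesssim1+\kappa\log(n_l/n_j).
\]
By \eqref{geom} again, there are constants $J_0$ and $C_1$, independent of $\kappa$, such that
\[
\log(n_l/n_{j-1})\le C_1\kappa\log(n_l/n_j)\qquad\text{whenever } j-l\ge J_0.
\]
From a given class, select levels $j_0<\dots<j_R$ with consecutive gaps at least $J_0$, in such a way that the class has at most $J_0(R+1)$ members. The numbers $X_\nu=\log(n_{j_0}/n_{j_\nu})$ satisfy $X_{\nu-1}\le C_1\kappa X_\nu$. If $R\ge1$, they also satisfy $X_1\ge1$ and $X_R\le\log(m-i)$. For $C_1\kappa<1$, it follows that
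\[
R\le1+\frac{\log\log(2+m-i)}{\log(1/(C_1\kappa))}.
\]
Adding the counts of wide and narrow levels, we obtain
\[
J\le(3^d+1)J_1+2NJ_0+NJ_0\,\frac{\log\log(2+m-i)}{\log(1/(C_1\kappa))}.
\]
The theorem follows on choosing $\kappa$ so small that $NJ_0\log\Gamma\le\delta\log(1/(C_1\kappa))$.\hfill$\square$

\medskip
In the rest of the appendix the sequence is fixed, and the symbols $\cO(\cdot)$ and $o(\cdot)$ may depend on it. Every $s$-phase satisfies
\begin{equation}\label{crude}
ns^2\le4\sum_k\ell_k^2=\cO(1),\qquad\text{and hence}\qquad D=\cO(1).
\end{equation}

\begin{lemma}\label{lem:phi}
There are $s_*>0$ and a definable function $\varphi:(0,s_*)\to[0,\infty)$ with $\int_0^{s_*}\varphi(s)\,ds/s<\infty$, such that every $s$-phase with $s<s_*$ satisfies $L\le\varphi(s)$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a small constant, fixed below, and let $\xi=\min\{\xi_0,\kappa/K\}$. We find a function of the required kind for each of three types of phases, and take their sum. For phases with $L\le\sqrt s$ there is nothing to prove. So assume that $L>\sqrt s$, that is, $n>s^{-1/2}$.

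\medskip\noindent\emph{Phases with $D>\xi L$.}
Let $\mathcal B$ be a closed ball centred at a zero of $T$ and containing all the $z_k$. It then contains all the points $J_hz_k$. For $t>0$, the set $Z(t)=\{y\in\mathcal B:\dist(0,T(y))\le t\}$ is compact and nonempty. For a small constant $\xi'\in(0,1)$, define
\[
\vartheta(t)=\max_{y\in Z(t)}\dist(y,Z(\xi't)).
\]
By (D3), a maximizer $y(t)$ can be chosen definably, and then $\vartheta(t)\le\norm{y(t)-y(\xi't)}$. The curve $y(\cdot)$ has finite length near $0$ by (D2). By Fubini's theorem, $\vartheta(t)/t$ is therefore integrable near $0$.

By \eqref{rho0} with $h=1$, the point $J_{\lambda_*}z_a$ lies in $Z(C_2w)$, for a constant $C_2$, and at distance $\lesssim s$ from $z_a$. Apply Lemma~\ref{lem:drift} with a point $y\in Z(\xi'C_2w)$ nearest to it. Since $n\lambda_*w=L$, we get
\[
\xi L<D\lesssim Ln^{-1/2}+\vartheta(C_2w)+\xi'L,
\]
with a constant independent of $\xi'$. If $\xi'$ and $s$ are small, this gives $L\lesssim\vartheta(C_2w(s))$. As $w(s)$ is a multiple of $s^p$, this bound is of the required kind.

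\medskip\noindent\emph{Phases with $D\le\xi L$.}
By Proposition~\ref{pr:extract} and \eqref{crude}, such a phase yields a $K$-vortex with the same $L$ and with
\begin{equation}\label{family}
w=w(s),\qquad L\ge\sqrt s,\qquad\sqrt{sL}/K\le r\le\kappa L,\qquad r+\norm c\le R_0,
\end{equation}
where $R_0$ does not depend on the phase. The set of $s$ for which some $K$-vortex satisfies \eqref{family} is definable. It therefore either misses or contains an interval $(0,s_1]$. In the first case we are done.

In the second case, note that \eqref{family} implies $L\le K^2R_0^2/s$. By (D3), we can choose definably, for each $s\le s_1$, a vortex satisfying \eqref{family} whose parameter $L(s)$ is at least half the supremum of the possible values. After decreasing $s_1$, (D2) shows that this is a $C^1$ path, that $r(s)$ and $L(s)$ are monotone, and that $S(s)$ and $c(s)$ have finite length. Since $\{s:\kappa^2L(s)\le s\norm{\dot c(s)}\}$ is definable, we may also assume that either
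\[
\kappa^2L(s)\le s\norm{\dot c(s)}\quad\forall\, s\le s_1,\qquad\text{or}\qquad\kappa^2L(s)>s\norm{\dot c(s)}\quad\forall\, s\le s_1.
\]
Suppose that the second alternative holds. By \eqref{family}, both $|\log r(s)|$ and $|\log L(s)|$ are at most $\log(1/s)+\cO(1)$. With $\Lambda=1$, the weighted length of the path on $[s,s_1]$ is then at most $(p+3)\log(1/s)+\cO(1)$. Lemma~\ref{lem:path} gives
\[
\log\big(r(s)/w(s)\big)\le C\kappa(p+3)\log(1/s)+\cO(1).
\]
But \eqref{family} gives $r(s)/w(s)\gtrsim s^{3/4-p}\ge s^{-1/4}$ for $s\le1$. This is a contradiction once $\kappa$ is fixed with $C\kappa(p+3)<1/4$. Hence the first alternative holds, and the length of the phase is at most $2L(s)\le2\kappa^{-2}s\norm{\dot c(s)}$. This bound is of the required kind because $c(\cdot)$ has finite length.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:main}:}
We may assume that $\ell_k>0$ for all $k$. Put $s_j=2^{-j}$, and now let $a_j$ be the first index $k\ge1$ with $\ell_k\le s_j$. These indices exist because $\ell_k\to0$, and $a_j\to\infty$. Whenever $a_{j+1}\ge a_j+2$, the block $a_j,\dots,a_{j+1}-1$ is an $s_j$-phase. By Lemmas~\ref{lem:phi} and \ref{lem:phase}(a), for all large $j$,
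\[
a_{j+1}-a_j\le1+\frac{\varphi(s_j)}{s_j},\qquad\sum_{k=a_j}^{a_{j+1}-1}\ell_k\lesssim s_j+\varphi(s_j).
\]
The function $\varphi$ is monotone near $0$ and $\varphi(s)/s$ is integrable. Hence $\sum_j\varphi(s_j)<\infty$, and so $\sum_k\ell_k<\infty$.

The definable function $\varphi(s)\log(1/s)$ has a limit in $[0,\infty]$ as $s\downarrow0$. This limit is $0$, because $1/(s\log(1/s))$ is not integrable near $0$. Thus $a_{j+1}-a_j=o(2^j/j)$, and so $a_{j+1}=o(2^j/j)$. For $a_j\le k<a_{j+1}$, we then have $k\log k=o(2^j)$ and $\min_{i\le k}\ell_i\le2^{-j}$. This proves the second assertion. The third follows from it and Theorem~\ref{th:mono} with $\delta=1$. The bounds on $v_k$ and $\eps_k$ follow from \eqref{resid}.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:holder}:}
Recall that we have reduced to $M=I$, so $0\in T(\bar z)$. This reduction preserves semialgebraicity, and it preserves the error bound in (a). In case (b), apply \L ojasiewicz's inequality (see \cite[Fact 2.9]{BLT}) to the continuous semialgebraic functions $\dist(y,T^{-1}(0))$ and $\norm v$, on the intersection of the graph of $T$ with a closed ball centred at $(\bar z,0)$. It gives the error bound in (a) for some $\chi>0$. So it suffices to treat case (a). We may again assume that $\ell_k>0$ for all $k$.

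By \eqref{res} and {\bf A2}, $\norm{z_k-J_{\lambda_k}z_k}\lesssim\ell_k$ and $\norm{T_{\lambda_k}z_k}\lesssim\ell_k^{\,p}$. The error bound therefore gives $\dist(z_k,T^{-1}(0))=\cO(\ell_k^q)$. For every zero $y$ of $T$, the sequence $\norm{z_k-y}^2+\zeta_k$ is nonincreasing. Taking for $y$ the zero nearest to $z_{a_j}$, with $a_j$ and $s_j$ as in the previous proof, we obtain
\begin{equation}\label{ball}
\sup_{k\ge a_j}\norm{z_k-\bar z}=\cO(s_j^q).
\end{equation}

We claim that $n_j:=a_{j+1}-a_j-1$ is $\cO(s_j^{q-1})$. Suppose that $n_js_j^{1-q}\to\infty$ along a subsequence. By \eqref{ball}, the corresponding phases satisfy $D_j=o(L_j)$. Proposition~\ref{pr:extract} provides vortices with $r_j=o(L_j)$ whose centres are at distance $o(L_j)$ from $\bar z$. Fix $\kappa\in(0,\kappa_1]$. Infinitely many of these vortices belong to one class of Lemma~\ref{lem:class}, with $z=\bar z$ and $\Lambda=1$. By \eqref{crude}, $s_j\le L_j=\cO(1/s_j)$. Comparing these vortices with a fixed member of their class, we get
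\[
\log(r_j/w_j)\le C\kappa(p+1)\log(1/s_j)+\cO(1).
\]
On the other hand, $r_j/w_j\gtrsim s_j^{1-p}\sqrt{n_j}\ge s_j^{-(1-q)/2}$ for large $j$ in the subsequence. This is a contradiction if $C\kappa(p+1)<(1-q)/2$, and the claim is proved.

Summing over $j$ gives $a_{j+1}=\cO(s_j^{q-1})$. For $a_j\le k<a_{j+1}$, we thus have $\min_{i\le k}\ell_i\le s_j=\cO(k^{-1/(1-q)})$. The other two estimates follow from \eqref{ball} and Theorem~\ref{th:mono}.\hfill$\square$

\end{document}
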